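# The worst-case size of semidefinite and linear formulations for the cardinality-constrained subtree of a tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a rooted tree with $n+1$ nodes, we study the convex hull of its rooted subtrees with at most $K$ nodes. Agra, Gouveia and Requejo described this polytope by a linear extended formulation of size $\mathcal O(nK)$. We prove that, in the worst case, even semidefinite programming cannot do much better. For $3\le K\le n/2$ there is a tree for which every exact semidefinite formulation has total matrix order at least $c_\varepsilon nK^{1-\varepsilon}$, for every $\varepsilon>0$. No restriction is placed on block sizes, coefficients or symmetry. For linear formulations we obtain the exact worst-case order $\Theta(nK)$ in the same range. We also give, for every tree and every $K\le n$, a linear formulation with at most $2K(n+2-K)$ inequalities.

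**Keywords:** *subtree of a tree problem, cardinality constraint, extended formulations, positive semidefinite rank, sums of squares*

## 1 Introduction

Let $T$ be a tree with node set $V=\{0,1,\dots,n\}$ and root $0$. Let each node $j$ have a profit $f_j$, and let $K\le n$ be a positive integer. The Cardinality Constrained Subtree of a Tree Problem (CSTP) asks for a most profitable subtree that contains the root and has at most $K$ nodes. Its natural model is

$$
\begin{aligned}
\text{(CST)}\qquad \max\ & \sum_{j\in V} f_jx_j\\
\text{s.t. }\ & x_0=1,\qquad x_{\mathrm{pred}(j)}\ge x_j\quad (j=1,\dots,n),\\
& \sum_{j\in V}x_j\le K,\qquad x\in\{0,1\}^V .
\end{aligned}
$$

We write $P(T,K)$ for the convex hull of the feasible solutions, and $R=n+1-K$ for the least number of nodes that a solution discards.

A *semidefinite formulation* of $P(T,K)$ is a system of linear equations and linear matrix inequalities whose solution set is mapped onto $P(T,K)$ by an affine map. It may use any number of variables and arbitrary real coefficients. Its *size* is the sum of the orders of the matrix inequalities. It is *linear* if all these orders equal one.

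The CSTP can be solved by dynamic programming [12], and its polytope was studied by Aghezzaf, Magnanti and Wolsey [1]. The work closest to ours is that of Agra, Gouveia and Requejo [2]. Their main theorem gives a linear formulation of size $\mathcal O(nK)$, whose variables record the depth-first position of each node within the solution. Under the name *tree sparsity*, the problem is subquadratically equivalent to $(\min,+)$-convolution [5, 7]. Alman and Vassilevska Williams [3] recently solved it in truly subquadratic time for polynomially bounded integer profits. One may therefore ask whether the formulation of [2] can also be made polynomially smaller, perhaps with semidefinite constraints.

We complete the theorem of [2] with three bounds.

* Every tree has a linear formulation of size at most $2K(R+1)$.
* For $3\le K\le n-1$, some tree requires linear formulations of size $\Omega(R\min\{K,R\})$.
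* For every $\varepsilon>0$, the same tree requires semidefinite formulations of size $\Omega_\varepsilon(R\min\{K,R\}^{1-\varepsilon})$.

Thus, when $K/n$ stays away from $1$, the formulation of [2] is worst-case optimal among linear formulations up to a constant factor. Among semidefinite formulations it is optimal up to a factor $\mathcal O_\varepsilon(K^\varepsilon)$. The third bound is our main contribution. We know of no earlier superlinear bound for unrestricted semidefinite formulations of this polytope.

The linear bound is a weighted rectangle covering argument in the tradition of Yannakakis [15]; see [14] for a recent use of this method on spanning trees. The semidefinite bound follows the general plan of Lee, Raghavendra and Steurer [13]: a small formulation should force a fixed nonnegative function to be a sum of simple squares. Their argument restricts a function of many independent variables to a few of them. Here a solution is described by only two numbers, so we use random linear maps over a finite field instead. The resulting squares satisfy a difference equation on a subspace of bounded codimension. We then construct a valid inequality whose slack is not a sum of such squares.

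Section 2 gives the upper bound. Section 3 reduces the lower bounds to a question about triples with a fixed sum. Sections 4 and 5 answer that question for linear and for semidefinite formulations, and the main theorem closes Section 5.

Throughout, psd means positive semidefinite and $\preceq$ is the associated order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

## 2 The CSTP and a shortest path problem on a grid

This section adapts the left-to-right recursion of Johnson and Niemi [12]. The only change is that we stop counting once $R$ nodes have been discarded.

Number the nodes in depth-first order, so that node $i$ and its descendants form an interval $\{i,\dots,i+s_i-1\}$. A *scan* starts at position $1$ and ends at position $n+1$. At position $i\le n$ it either *takes* node $i$ and moves to $i+1$, or *skips* to $i+s_i$. Scans correspond bijectively to rooted subtrees.

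Define an acyclic digraph with two kinds of states. A counting state $(k,d)$, with $1\le k\le K$ and $0\le d<R$, records $k$ nodes taken and $d$ discarded. Its position is $i=k+d\le n$. A free state $[i]$, with $R+1\le i\le n+1$, records only the position. The arcs are as follows.

* The take arcs are $(k,d)\to(k+1,d)$ for $k<K$, and $[i]\to[i+1]$ for $i\le n$.
* The skip arc from $(k,d)$ goes to $(k,d+s_i)$ if $d+s_i<R$, and to $[i+s_i]$ otherwise. The skip arc from $[i]$, $i\le n$, goes to $[i+s_i]$.

**Proposition 2.1** *$P(T,K)$ has a linear formulation of size at most $2K(R+1)$.*

*Proof.* A path from $(1,0)$ to $[n+1]$ is a scan that discards at least $R$ nodes, so it takes at most $K$. Conversely, every such scan gives a path. The unit flows from $(1,0)$ to $[n+1]$ form the convex hull of these paths. Put $x_0=1$, and let $x_i$ be the total flow on the take arcs leaving position $i$. This maps the flow polytope onto $P(T,K)$. The only inequalities are the nonnegativity constraints of at most $2KR+2(K-1)$ arcs. ∎

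## 3 The CSTP and separable functions on triples

Let $X$ be a finite set of triples. A function $F:X\to\mathbb R$ is *separable* if
$$F(u)=\alpha_1(u_1)+\alpha_2(u_2)+\alpha_3(u_3)$$
for some real functions $\alpha_1,\alpha_2,\alpha_3$. Let $\rho(X)$ be the least $r$ for which there are psd $r\times r$ matrices $A_u$, $u\in X$, such that every nonnegative separable $F$ can be written as
$$F(u)=\operatorname{tr}(A_uB_F)\quad(u\in X),\qquad B_F\succeq0. \tag{1}$$
Define $\rho_+(X)$ in the same way with diagonal matrices. The set relevant to the CSTP is
$$X_L=\{u\in\mathbb Z_{\ge0}^3: u_1+u_2+u_3=L\}.$$

We use the factorization theorem [10, 11, 15] in the following form. Suppose that a polytope $P$ of positive dimension has a semidefinite formulation of size $r$. Then its vertices $x$ can be assigned psd $r\times r$ matrices $A_x$ so that every affine function $\varphi\ge0$ on $P$ satisfies $\varphi(x)=\operatorname{tr}(A_xB_\varphi)$ at all vertices, for some $B_\varphi\succeq0$. If the formulation is linear, all these matrices can be taken diagonal.

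The next proof encodes a convolution by three paths, as in [5, 7]. It then uses the standard argument that psd rank adds over diagonal blocks [9].

**Proposition 3.1** *Let $3\le K\le n-1$ and $L=\min\{K-2,\lfloor R/2\rfloor\}$. There is a tree $T$ with $n+1$ nodes such that every semidefinite formulation of $P(T,K)$ has size at least $\frac{R}{8L}\rho(X_L)$, and every linear formulation has size at least $\frac R{8L}\rho_+(X_L)$.*

*Proof.* Let $t=\lfloor (R+L+1)/(3L+1)\rfloor$. Since $2L\le R$, we have $t\ge1$, and hence $t\ge R/(8L)$.

Start with a *stem*, a path of $K-L-1$ nodes beginning at the root. Give its last node $t$ children, called *hubs*. Below each hub attach three paths of $L$ nodes, called *legs*. This uses at most $K+R=n+1$ nodes. Attach the remaining nodes to the root as leaves.

For a hub $h$ and $u\in X_L$, let $x(h,u)$ be the solution consisting of the stem, $h$, and the first $u_i$ nodes of the $i$th leg of $h$, for $i=1,2,3$. It has exactly $K$ nodes.

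Fix $h$. For $0\le a\le L$, let $y_{i,a}$ indicate that a solution contains $h$ and exactly $a$ nodes of its $i$th leg. This is a linear function of $x$: it is the difference of two consecutive variables along the leg, or the last variable when $a=L$. Given a nonnegative separable $F$ on $X_L$, put
$$\varphi_{h,F}=\sum_{i,a}\alpha_i(a)y_{i,a}+C\Big(Lx_h-\sum_{i,a}a\,y_{i,a}\Big).$$
This function vanishes at every solution that avoids $h$. A solution containing $h$ has at most $L$ nodes in the legs of $h$. If it has exactly $L$, then $\varphi_{h,F}$ takes a value of $F$. If it has fewer, the bracket is at least $1$. So $\varphi_{h,F}\ge0$ on $P(T,K)$ for large $C$.

A formulation of size $r$ therefore gives psd $r\times r$ matrices with
$$\operatorname{tr}(A_{h,u}B_{h,F})=F(u),\qquad \operatorname{tr}(A_{h',u}B_{h,F})=0\quad(h'\ne h).$$
Index the hubs by $1,\dots,t$. Let $U_h$ be the sum of the ranges of all $A_{h',u}$ with $h'\le h$, and put $U_0=0$. The range of $A_{h,u}$ lies in $U_h$, while $B_{h,F}$ vanishes on $U_{h-1}$. Compressing both matrices to $U_h\cap U_{h-1}^\perp$ thus preserves the trace of their product. Each of these $t$ mutually orthogonal spaces has dimension at least $\rho(X_L)$, so $r\ge t\rho(X_L)$. In the diagonal case they are coordinate subspaces, so $r\ge t\rho_+(X_L)$. ∎

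## 4 A lower bound for linear formulations

We combine Erdős's sum-free middle third [8] with a second moment estimate for dilations, in the spirit of Alon and Peres [4].

Let $I=(1/3,2/3)\subset\mathbb R/\mathbb Z$, and choose $\theta_1,\dots,\theta_7\in\mathbb R/\mathbb Z$ independently and uniformly. Let $D_\theta$ be the set of integers $a$ such that $\theta_ka\in I$ for at least five indices $k$. Any three members of $D_\theta$ share such an index, so they cannot sum to zero. Hence, for $u\in X_L$, the function
$$F_{u,\theta}(y)=2-\big|\{i: y_i-u_i\in D_\theta\}\big|$$
is separable and nonnegative on $X_L$. Also $F_{u,\theta}(u)=2$.

**Proposition 4.1** *There is an absolute constant $C$ such that every nonempty $S\subseteq X_L$ contains a point $u$ with*
$$\Pr[F_{u,\theta}>0\text{ on all of }S]\le C|S|^{-3/2}.$$

*Proof.* Every nonempty open subset $O$ of a torus has a *minorant*: a real trigonometric polynomial $g\le\mathbf 1_O$ with positive constant term. Indeed, take a continuous $0\le\phi\le\mathbf 1_O$ of mean $\mu>0$, and approximate $\phi-\mu/3$ uniformly within $\mu/3$.

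Fix a minorant $g_0$ of $I\times I$. Let $\Xi\subset\mathbb Z^2$ be its finite, nonempty set of nonzero frequencies. For $\xi\in\Xi$, let $v^\xi$ be a primitive integer triple with sum zero and $\xi_1v^\xi_1+\xi_2v^\xi_2=0$. Exactly two of its entries are odd. The set of $t$ whose products with both of these entries lie in $I$ is open and contains $1/2$. Fix a minorant $g_\xi$ of this set. None of these choices depends on $S$ or $L$.

Take a maximal subset of $S$ on which all the maps $y\mapsto\xi_1y_1+\xi_2y_2$, $\xi\in\Xi$, are injective. There are two cases.

* It has at least $\sqrt{|S|/|\Xi|}$ points. Call it $S'$, pick $u\in S'$, and put $g^y(t)=g_0(t(y_1-u_1),t(y_2-u_2))$ for $y\in S'$.
* It is smaller. By maximality, $S$ is covered by fewer than $\sqrt{|S||\Xi|}$ lines with directions $v^\xi$. One of them meets $S$ in a set $S'$ of at least $\sqrt{|S|/|\Xi|}$ points. Pick $u\in S'$. For $y\in S'$ write $y-u=n_yv^\xi$, and put $g^y(t)=g_\xi(n_yt)$.

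In both cases there are fixed indices $i\ne j$ such that $g^y(t)\le 1$ always, and $g^y(t)>0$ only if
$$t(y_i-u_i)\in I\quad\text{and}\quad t(y_j-u_j)\in I. \tag{2}$$

Let $Y\subseteq S'$ be nonempty. Each nonconstant term of the minorant produces distinct frequencies in $t$ for distinct $y\in Y$. Hence $\sum_{y\in Y}g^y(t)$ equals $|Y|$ times the constant term, plus an error of $L^2$ norm $\mathcal O(\sqrt{|Y|})$. By Chebyshev's inequality, there is an absolute $\beta\in(0,1)$ such that at least $\beta|Y|$ points of $Y$ satisfy (2), except with probability $\mathcal O(1/|Y|)$ over $t$.

Start with $Y=S'$ and try $t=\theta_1,\dots,\theta_7$ in turn. If at least $\beta|Y|$ points satisfy (2), keep only those points. Otherwise record a failure and leave $Y$ unchanged. We always have $|Y|\ge\beta^7|S'|$, so each step fails with conditional probability $\mathcal O(|S|^{-1/2})$. Three or more failures therefore have probability $\mathcal O(|S|^{-3/2})$. With at most two failures, a surviving point $y$ has $y_i-u_i,\,y_j-u_j\in D_\theta$, and so $F_{u,\theta}(y)=0$. ∎

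**Proposition 4.2** *$\rho_+(X_L)=\Omega(L^2)$.*

*Proof.* Given $S$, repeatedly remove the point supplied by Proposition 4.1. This gives
$$\sum_{u\in S}\Pr[F_{u,\theta}>0\text{ on }S]\le C\sum_{s\ge1}s^{-3/2}\le 3C .$$
Take a diagonal factorization (1) of order $r$, and put $S_k=\{u:(A_u)_{kk}>0\}$. For all $u$ and $\theta$ we have $F_{u,\theta}(u)>0$. Hence there is $k$ such that $u\in S_k$ and $F_{u,\theta}>0$ on $S_k$. Summing over $u$ and averaging over $\theta$ gives $|X_L|\le3Cr$. ∎

## 5 A lower bound for semidefinite formulations

Fix an odd prime $p$. For a finite-dimensional vector space $H$ over $\mathbb F_p$, let
$$\Delta(H)=\{h\in H^3:h_1+h_2+h_3=0\}.$$
Choose representatives $v^1,\dots,v^{p+1}$ of the one-dimensional subspaces of $\Delta(\mathbb F_p)$, numbered so that $v^i_i=0$ for $i=1,2,3$. For $j>3$, all entries of $v^j$ are then nonzero. For $z\in H$, write $v^jz=(v^j_1z,v^j_2z,v^j_3z)\in\Delta(H)$.

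Call $g:\Delta(H)\to\mathbb C$ *$d$-flat* if there is a subspace $H'\subseteq H$ of codimension at most $d$ such that
$$\sum_{S\subseteq\{1,\dots,p+1\}}(-1)^{|S|}\,g\Big(h+\sum_{j\in S}v^jz_j\Big)=0 \tag{3}$$
for all $h\in\Delta(H)$ and $z_1,\dots,z_{p+1}\in H'$. A *sum of $d$-flat squares* is a finite sum $\sum|g|^2$ in which each $g$ is $d$-flat, with its own subspace $H'$.

We first construct a nonnegative separable function that is not such a sum. We then show that small factorizations would make every nonnegative separable function such a sum.

### 5.1 A function that is not a sum of flat squares

For an integer $\lambda\ge2$, let $Q=\{ke_1,\ ke_1+e_2:0\le k\le\lambda\}\subset\mathbb Z^3$. On $\{1,2,3\}\times Q\times Q$ define
$$f(a,b,c)=b_a-c_a-\min_i(b_i-c_i).$$
This function is nonnegative, and each of its three terms omits one of the arguments. Also $f(1,e_1,0)=1$ and $f(1,\lambda e_1,0)=\lambda$.

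**Proposition 5.1** *Let $g:\{1,2,3\}\times Q\times Q\to\mathbb C$ vanish wherever $f$ does, and have alternating sum zero on every box $\{a,a'\}\times\{b,b'\}\times\{c,c'\}$. Then $g(1,\lambda e_1,0)=\lambda\, g(1,e_1,0)$.*

*Proof.* Let $\gamma(b,c)$ be the vector $(g(a,b,c))_{a=1,2,3}$, taken modulo $\mathbb C(1,1,1)$. Then $\gamma(b,b)=0$, and the box condition gives
$$\gamma(b,c)=\gamma(b,b')+\gamma(b',c).\tag{4}$$

Draw an arc $c\to b$ when $b-c\equiv e_i$ modulo $(1,1,1)$ for some $i$. The zeros of $f$ then give $\gamma(b,c)=g(i,b,c)e_i$. Call $g(i,b,c)$ the length of the arc. A directed triangle uses each of $e_1,e_2,e_3$ once, so by (4) its three arcs have equal length.

Write $b^k=ke_1$ and $c^k=ke_1+e_2$. The directed triangles $(b^k,c^k,c^{k+1})$ and $(b^k,b^{k+1},c^{k+1})$, for $0\le k<\lambda$, form a strip in which consecutive triangles share an arc. All arcs $b^k\to b^{k+1}$ therefore have length $g(1,e_1,0)$. By (4), $\gamma(\lambda e_1,0)=\lambda g(1,e_1,0)e_1$. The zeros of $f$ also give $\gamma(\lambda e_1,0)=g(1,\lambda e_1,0)e_1$. ∎

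**Proposition 5.2** *For every $d\ge1$ there are a space $H$ and a nonnegative separable function on $\Delta(H)$ that is not a sum of $d$-flat squares.*

*Proof.* Let $k=p^d+1$ and $\Omega=\{e_i-e_j:1\le i<j\le k\}\subset\mathbb F_p^k$. This set has two properties.

(a) *It meets every subspace of codimension at most $d$.* Indeed, two of the $k$ unit vectors lie in the same coset.

(b) *If $z,z',z''\in\Omega\cup\{0\}$ and $c_1z+c_2z'+c_3z''=0$, where the $c_i$ are nonzero and sum to zero, then $z=z'=z''$.* If two of the points coincide, so does the third, so suppose they are distinct. None is $0$, because distinct members of $\Omega$ are not proportional. Three distinct dependent members of $\Omega$ form a triangle, whose only relations have coefficients proportional to $(1,1,-1)$. These do not sum to zero.

Put $\lambda=|\Omega|+1$. Give each index $j\in\{1,\dots,p+1\}$ a set of *labels*, one of which is its *base label*:

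| index | labels | base label |
|---|---|---|
| $1$ | $\{1,2,3\}$ | $1$ |
| $2$ | $Q$ | $e_1$ |
| $3$ | $Q$ | $0$ |
| $j>3$ | $\{0,1\}$ | $0$ |

Let $H$ be a direct sum of copies of $\mathbb F_p^k$, one for each pair $(j,\ell)$ in which $\ell$ is a non-base label of $j$. Let $\Omega_{j,\ell}$ be the copy of $\Omega$ in that summand. For the base label put $\Omega_{j,\ell}=\{0\}$. Each element of $D_j=\bigcup_\ell\Omega_{j,\ell}$ then has a unique label.

For $z\in\prod_jD_j$, let $h(z)=\sum_jv^jz_j$. We prescribe
$$F(h(z))=\begin{cases}f(\text{labels of }z_1,z_2,z_3)&\text{if }z_j=0\text{ for all }j>3,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$
The coordinate $h(z)_i$ determines every $z_j$ with $j\neq i$. We may therefore define $\alpha_i(h(z)_i)$ as the term of $f$ that omits the $i$th argument, multiplied by the indicator that $z_j=0$ for all $j>3$. On the rest of $H$, let $\alpha_i$ be a large constant. This defines a separable $F$ on $\Delta(H)$ satisfying (5).

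To check nonnegativity, let $h\in\Delta(H)$. If some coordinate of $h$ receives the large constant, then $F(h)\ge0$. Otherwise $h_i=h(z^{(i)})_i$ for some $z^{(1)},z^{(2)},z^{(3)}$, and $\sum_i v^j_iz^{(i)}_j=0$ for each $j$. For $j>3$, property (b) makes the three vectors $z_j^{(i)}$ equal. For $j\le3$, the two with $i\ne j$ are equal. Thus $h=h(z)$ for a single $z$, and $F(h)\ge0$ by (5).

Suppose now that $F=\sum|g|^2$ with every $g$ being $d$-flat. Each $g$ vanishes wherever $F$ does. Fix one $g$, with its subspace $H'$. By (a), we can choose $z_{j,\ell}\in\Omega_{j,\ell}\cap H'$ for all $j$ and $\ell$. Set
$$g'(a,b,c)=g(v^1z_{1,a}+v^2z_{2,b}+v^3z_{3,c}).$$
Apply (3) at this point, with the increments $z_{1,a'}-z_{1,a}$, $z_{2,b'}-z_{2,b}$, $z_{3,c'}-z_{3,c}$, and $z_{j,1}$ for $j>3$. By (5), every term involving an index $j>3$ is zero. The eight remaining terms form the box condition for $g'$.

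Proposition 5.1 now gives $g(v^2z)=\lambda g(0)$ for some $z\in\Omega_{2,\lambda e_1}$. Summing over all $g$, we obtain
$$|\Omega|\lambda=\sum_{z\in\Omega_{2,\lambda e_1}}F(v^2z)\ \ge\ \lambda^2\sum_g|g(0)|^2=\lambda^2F(0)=\lambda^2 .$$
This contradicts $\lambda>|\Omega|$. ∎

### 5.2 From small factorizations to flat squares

**Proposition 5.3** *Let $0<\eta<1$, let $q>3(p+2)/\eta$ be an integer, and put $d=2q$. Suppose that $\rho(\Delta(\mathbb F_p^N))\le p^{2N(1-\eta)}$ for infinitely many $N$. Then, for every $H$, every nonnegative separable $F$ on $\Delta(H)$ is a sum of $d$-flat squares.*

*Proof.* Fix $H$ and $F$. For $N$ in the given sequence, put $G=\mathbb F_p^N$, $X=\Delta(G)$ and $\delta=|X|^{-\eta/(p+2)}$. Take matrices $A_x$, $x\in X$, as in (1), of order $r\le\delta^{p+2}|X|$.

*Step 1: rescaling.* We use a maximum determinant argument; see [6, 13] for related rescalings. After compressing to the range of $\sum_xA_x$, we may assume that this sum is positive definite. Let $\bar A$ maximize the determinant on the convex hull of the $A_x$. Differentiating towards $A_x$ gives $\operatorname{tr}(\bar A^{-1}A_x)\le r$. Put
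$$\hat A=\bar A+\frac1{|X|}\sum_xA_x,\qquad C_x=|X|^{-1/2}A_x^{1/2}\hat A^{-1/2}.$$
Then $\sum_xC_x^*C_x\preceq I$ and $\|C_x\|^2\le r/|X|\le\delta^{p+2}$.

Let $\mathcal E=\mathbb C^{r\times r}$ with the Frobenius inner product, and let $\mathcal H=\mathcal E^X$. Thus $\dim\mathcal H\le|X|^3$. The formula $(JY)(x)=C_xY$ defines a contraction $J:\mathcal E\to\mathcal H$. For a nonnegative separable $F'$ on $X$, the matrix $Y=\hat A^{1/2}B_{F'}^{1/2}$ satisfies
$$\|Y\|_2^2\le2\max F',\qquad \|(JY)(x)\|_2^2=F'(x)/|X|. \tag{6}$$

*Step 2: separating the directions.* Let $\omega=e^{2\pi i/p}$. For $\xi\in(G^*)^2$, let $U_\xi$ act on $\mathcal H$ as multiplication by $\omega^{\xi_1(x_1)+\xi_2(x_2)}$. Write $\xi\cdot v=v_1\xi_1+v_2\xi_2$.

For an operator $M$, let $\Phi(M)$ be the average of $U_\xi MU_\xi^*$ over all $\xi$. Let $\Phi_j(M)$ be its average over the subgroup $\{\xi:\xi\cdot v^j=0\}$. These maps preserve $\preceq$. Any two of the subgroups are complementary, so $\Phi_i\Phi_j=\Phi$ for $i\ne j$. The map $\Phi$ retains only the diagonal blocks indexed by $x\in X$. Hence $\|\Phi(JJ^*)\|\le\delta^{p+2}$.

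Put $J_0=J$, and write $\Theta_j=J_jJ_j^*$. For $j=1,\dots,p+1$, let $\Pi_j$ be the spectral projection of $\Phi_j(\Theta_{j-1})$ for the eigenvalues above $\delta$, and put $J_j=(I-\Pi_j)J_{j-1}$. All the $J_j$ are contractions, and
$$J=J_{p+1}+\sum_{j=1}^{p+1}\Pi_jJ_{j-1}. \tag{7}$$
The projection $\Pi_j$ commutes with $U_\xi$ whenever $\xi\cdot v^j=0$. We have
$$\Phi_j(\Theta_j)\preceq\delta I,\qquad \Pi_j\preceq\delta^{-1}\Phi_j(\Theta_{j-1}),\qquad \Theta_j\preceq2\Theta_{j-1}+2\Pi_j. \tag{8}$$
The first two relations follow from the choice of $\Pi_j$. The third follows from $J_j=J_{j-1}-\Pi_jJ_{j-1}$ and $\Pi_j\Theta_{j-1}\Pi_j\preceq\Pi_j$.

By (8), $\|\Phi(\Theta_j)\|\le(4/\delta)^j\delta^{p+2}$, and therefore $\|\Phi(\Pi_j)\|\le4^p\delta$. For $i<j$ we have $\Phi_i(\Pi_j)=\Phi_i\Phi_j(\Pi_j)=\Phi(\Pi_j)$. Iterate the third relation of (8) from $p+1$ down to $i+1$, and apply $\Phi_i$. With $\kappa=8^{p+1}\delta$, this yields
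$$\|\Phi(\Pi_i)\|\le\kappa,\qquad\|\Phi_i(\Theta_{p+1})\|\le\kappa\qquad(i=1,\dots,p+1). \tag{9}$$

*Step 3: random products.* Let $\theta:G\to H$ be a uniformly random linear map. Put $\Gamma=(H^*)^2$. For $m\in\Gamma$, write $U_m$ for $U_{(m_1\theta,m_2\theta)}$.

A *letter* is a pair $a=(j,m)$ with $0\le j\le p+1$ and $m\in\Gamma$. It carries a psd contraction $M_a$ and a subspace $W_a\subseteq H^*$:
$$
\begin{aligned}
M_{(0,m)}&=U_m\Theta_{p+1}U_m^*, & W_{(0,m)}&=\operatorname{span}\{m_1,m_2\},\\
M_{(j,m)}&=U_m\Pi_jU_m^*, & W_{(j,m)}&=\operatorname{span}\{m\cdot v^j\}\qquad(j\ge1).
\end{aligned}
$$
The set of letters is finite and does not depend on $N$. The operator $M_a$ is determined by the functionals $\mu\theta$ with $\mu\in W_a$. For $j\ge1$ this uses the commutation property of $\Pi_j$.

We claim that, for every subspace $W\subseteq H^*$ with $W_a\not\subseteq W$,
$$\mathbb E\,[\,M_a\mid \mu\theta,\ \mu\in W\,]\preceq\kappa I. \tag{10}$$
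If $j\ge1$, then $(m\cdot v^j)\theta$ is conditionally uniform, so the expectation is $\Phi(\Pi_j)$.

If $j=0$, choose $z\in H$ annihilated by $W$ with $(m_1(z),m_2(z))\ne(0,0)$. For each $\gamma\in G^*$, adding the map $y\mapsto\gamma(y)z$ to $\theta$ preserves its conditional law. So the conditional law of $(m_1\theta,m_2\theta)$ is invariant under the subgroup $\{(m_1(z)\gamma,m_2(z)\gamma):\gamma\in G^*\}$. This subgroup equals $\{\xi:\xi\cdot v^i=0\}$ for some $i$. The expectation is thus an average of unitary conjugates of $\Phi_i(\Theta_{p+1})$. In both cases (9) proves the claim.

A *word* is a product $w=M_{a_1}\cdots M_{a_\ell}$, possibly empty. Call it *wide* if $\dim\sum_iW_{a_i}>d$. Since
$$\|wM_a\|_2^2\le\operatorname{tr}(wM_aw^*)\le\|w\|_2^2,$$
appending a letter never increases the Frobenius norm. By (10), a letter that enlarges the span multiplies the expected squared norm by at most $\kappa$. A wide word has at least $q$ such letters, because $\dim W_a\le2$. Every wide word therefore satisfies
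$$\mathbb E\|w\|_2^2\le|X|^3\kappa^q,$$
and this tends to $0$ as $N\to\infty$ by the choice of $q$.

List the wide words, as sequences of letters, as $w_1,w_2,\dots$. The expectation of $\sum_k2^{-k}\|w_k\|_2^2$ tends to $0$, and $\theta$ is surjective with probability tending to $1$. For each large $N$ we can thus fix a surjective $\theta$ in such a way that every wide word tends to $0$ in norm.

Apply (6) to $F'(x)=F(\theta x)$, where $\theta$ acts on each coordinate, and put $\psi=JY$. For $h\in\Delta(H)$, the operator
$$E_h=\frac1{|\Gamma|}\sum_{m\in\Gamma}\omega^{-m_1(h_1)-m_2(h_2)}U_m \tag{11}$$
is the projection onto the coordinates $x$ with $\theta x=h$. There are $|X|/|\Gamma|$ such coordinates, so
$$\|E_h\psi\|^2=F(h)/|\Gamma|. \tag{12}$$

*Step 4: passing to the limit.* Fix a free ultrafilter on the sequence of values of $N$. Form the Hilbert ultraproducts of the spaces $\mathcal H$ and of the spaces $\mathcal E$: take bounded sequences of vectors with the limiting inner product, modulo the sequences of limiting norm zero. Uniformly bounded sequences of operators induce operators on these spaces, and sums, products and adjoints are preserved. The vectors $Y$ and $\psi$ are bounded by (6). We keep the same notation for all limit objects.

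Now $m\mapsto U_m$ is a unitary representation of $\Gamma$, and $U_{m'}M_{(j,m)}U_{m'}^*=M_{(j,m+m')}$. Relations (7), (11) and (12) still hold, and every wide word is exactly zero. The operators $J_{p+1}$ and $\Theta_{p+1}=J_{p+1}J_{p+1}^*$ have the same closed range. So (7) gives, for every $m\in\Gamma$,
$$U_m\psi\in\overline{\textstyle\sum_{j=0}^{p+1}\operatorname{range}M_{(j,m)}}. \tag{13}$$

*Step 5: extracting the squares.* For a letter $a$, let $Z_a$ be the orthogonal projection onto the closed span of all vectors $wM_a\zeta$, where $w$ is a word and $\zeta\in\mathcal H$. This space is invariant under every self-adjoint operator $M_b$, so $Z_a$ commutes with every $M_b$. Consequently $Z_bwM_a\zeta=wM_aZ_b\zeta$, and the space is invariant under every $Z_b$ as well. Thus the projections $Z_a$ commute with one another.

The range of $Z_{a_1}\cdots Z_{a_k}$ lies in the closed span of the ranges of the words that contain all of $a_1,\dots,a_k$. This follows by induction from the identity $Z'wM_{a_1}\zeta=wM_{a_1}Z'\zeta$, where $Z'=Z_{a_2}\cdots Z_{a_k}$.

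For a set $S$ of letters, put
$$Z_S=\prod_{a\in S}Z_a\prod_{a\notin S}(I-Z_a),\qquad W_S=\sum_{a\in S}W_a .$$
The $Z_S$ are mutually orthogonal projections with sum $I$. Since wide words vanish, $Z_S=0$ unless $\dim W_S\le d$. Define $g_S(h)=|\Gamma|^{1/2}Z_SE_h\psi$. By (12),
$$F(h)=\sum_{S:\ \dim W_S\le d}\|g_S(h)\|^2 .$$

Fix $S$ in this sum. Let $H'\subseteq H$ be the annihilator of $W_S$, which has codimension at most $d$. By (13), $Z_SU_m\psi=0$ unless $S$ contains a letter $(j,m)$. In that case $m\cdot v^i\in W_S$ for some $i$. The character of $m$ in (11) is then invariant under translation of $h$ by $v^iz$ for every $z\in H'$, so it satisfies (3). Hence $g_S$ satisfies (3).

Finally, $g_S$ takes finitely many values. Its coordinates in an orthonormal basis of their span are finitely many $d$-flat functions, whose squared moduli sum to $\|g_S\|^2$. ∎

### 5.3 Return to the CSTP

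**Proposition 5.4** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $\rho(X_L)\ge c_\varepsilon L^{2-\varepsilon}$ for all $L\ge1$.*

*Proof.* For fixed $p$ and $\eta$, Propositions 5.2 and 5.3 imply that
$$\rho(\Delta(\mathbb F_p^N))>p^{2N(1-\eta)}\quad\text{for all large }N. \tag{14}$$

Let $N$ be maximal with $(2p)^N\le L$, and put $G=\mathbb F_p^N$. For $y\in G$, let $\langle y\rangle$ be the integer whose base-$2p$ digits are the coordinates of $y$, taken in $\{0,\dots,p-1\}$. For an integer $a\ge0$, let $\pi(a)\in G$ consist of its $N$ lowest base-$2p$ digits, reduced modulo $p$. No carries occur in $\langle y\rangle+\langle y'\rangle$. This sum is therefore less than $L$, and its image under $\pi$ is $y+y'$. Embed $\Delta(G)$ in $X_L$ by
$$x\mapsto(\langle x_1\rangle,\ \langle x_2\rangle,\ L-\langle x_1\rangle-\langle x_2\rangle).$$

Every nonnegative separable function on $\Delta(G)$ extends to one on $X_L$. For $i=1,2$, use the value $\alpha_i(y)$ at $\langle y\rangle$ and a large constant at all other integers. For the third coordinate use $a\mapsto\alpha_3(-\pi(L-a))$. Hence $\rho(X_L)\ge\rho(\Delta(G))$, and for large $L$ (14) gives
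$$\rho(X_L)\ge\Big(\frac L{2p}\Big)^{2(1-\eta)\log p/\log(2p)} .$$
Choose $p$ large and $\eta$ small, so that the exponent exceeds $2-\varepsilon$. The finitely many remaining values of $L$ are absorbed into $c_\varepsilon$, since $\rho(X_L)\ge1$. ∎

We can now state the main theorem.

**Theorem 5.5** *There are positive constants $c$ and $c_\varepsilon$, for $0<\varepsilon<1$, with the following property. Let $3\le K\le n-1$ and $R=n+1-K$.*

1. *For every tree $T$ with $n+1$ nodes, $P(T,K)$ has a linear formulation of size at most $2K(R+1)$.*
2. *There is a tree $T$ with $n+1$ nodes for which every linear formulation of $P(T,K)$ has size at least $c\,R\min\{K,R\}$, and every semidefinite formulation has size at least $c_\varepsilon R\min\{K,R\}^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$.*

*In particular, for fixed $\gamma>0$ and $3\le K\le(1-\gamma)n$, the worst-case size is $\Theta_\gamma(nK)$ for linear formulations. For semidefinite formulations it lies between $\Omega_{\gamma,\varepsilon}(nK^{1-\varepsilon})$ and $\mathcal O(nK)$.*

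*Proof.* Part 1 is Proposition 2.1. Part 2 follows from Propositions 3.1, 4.2 and 5.4, because $L\ge\min\{K,R\}/3$. If $K\le(1-\gamma)n$, then $R\ge\gamma n$ and $\min\{K,R\}\ge\gamma K$. ∎

For $n=3L+1$ and $K=L+2$, the tree of Proposition 3.1 has only three leaves. It already requires semidefinite formulations of size $n^{2-o(1)}$.

Two gaps remain. The constants $c_\varepsilon$ come from a limit argument and are not explicit, and we do not know whether the loss of $K^\varepsilon$ is necessary. When $K/n\to1$, part 1 gives size $o(nK)$, but our upper and lower bounds no longer match.
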